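# Recovering Flower-Petals Laplacians from a Single Graph: Thresholds for Quantifying Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph learning usually starts from a pairwise graph and treats its cliques as group interactions. Cliques also arise by chance and from unobserved similarity between nodes, so it is unclear what the resulting operators measure. We determine when a single graph reveals the flower-petals (FP) matrices and the strengths of the interactions that generated it. The interactions have bounded size and occur independently, with arbitrary unknown probabilities. Let $d$ bound the expected degrees and $\rho$ the link probabilities. Clique lifting can fail once $d\rho$ is of order one. We give a polynomial-time correction that recovers every order with normalized error $O(\sqrt{\rho+d\rho^2})$. Conversely, when $d\rho^2\ge C\log^4 n$, a network drawing 99% of its edges from three-body interactions can be indistinguishable from a purely pairwise one. For $d=n\rho$, the threshold is thus degree $n^{2/3}$, up to logarithms. When the probabilities depend only on group size, we find the exact threshold for each order. If groups of seven are allowed, all strengths are then estimable if and only if $d=o(n^{16/19})$.

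## 1 Introduction

Many systems are driven by groups but recorded as pairs. A meeting of three people enters a contact network as three edges, exactly as three separate conversations would. Deciding how much of a network is due to groups is a basic problem of higher-order network science (Battiston et al. 2021).

Simplicial neural networks commonly bypass this problem by declaring every clique a simplex. Huang et al. (2024) build one FP Laplacian for each order of the lifted complex and train a convolutional network, HiGCN, on these operators. They interpret the learned filter weights as evidence that higher-order interactions exist and as a measure of their strength.

This raises a prior question: does the graph contain that information at all? Individual groups cannot be recovered once chance cliques outnumber them (Bresler et al. 2025). One could subtract the expected number of chance cliques, but that number depends on latent structure, such as communities or geometry, which is itself unknown.

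In this paper, we answer the question without modeling the latent structure. Every group has its own unknown probability, subject only to bounds on degrees and link probabilities. The operators that HiGCN needs turn out to be recoverable well after the individual groups are lost, up to a threshold that no method can pass.

**Main contributions.** We construct a debiased lifting that recovers the hidden FP matrices and strengths of all orders whenever $d\rho^2\to0$ (Theorem 4.1). We prove that this condition is optimal up to logarithms (Theorem 5.1). We then determine, without logarithmic loss, which orders are estimable when there is no heterogeneity (Theorem 5.2). Table 1 compares the thresholds.

| Target | Interaction probabilities | Critical degree | Source |
|---|---|---|---|
| Individual triangles | Homogeneous | $n^{1/2+o(1)}$ | Bresler et al. (2025) |
| All FP matrices and strengths | Arbitrary | $n^{2/3+o(1)}$ | Theorems 4.1, 5.1 |
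| All strengths, highest order $P\ge6$ | Homogeneous | $n^{16/19}$ | Theorem 5.2 |

*Table 1: Thresholds when $d=n\rho$.*

## 2 Related Work

**Hypergraph reconstruction.** Young, Petri, and Peixoto (2021) and Zang, Zhang, and Kirkley (2026) give methods for inferring groups from a graph. Bresler et al. (2025) study homogeneous $k$-uniform hypergraphs of degree $n^\delta$. Listing cliques recovers almost all hyperedges when $\delta<(k-1)/(k+1)$, and even partial recovery is impossible above this value. Morgan and Guo (2026) extend the positive result to several sizes. These works recover individual groups, whereas we recover operators and strengths.

**Estimation of interaction rates.** Our model is a union of independent cliques, as in Bollobás, Janson, and Riordan (2011) and Chandrasekhar and Jackson (2016). The latter estimate rates from one network when the probabilities are determined by observed characteristics and a finite-dimensional parameter. Peixoto (2022) separates triadic closure from homophily within a block model. We assume no such parametrization.

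**Techniques.** The use of Grothendieck's inequality on sparse graphs follows Guédon and Vershynin (2016). Replacing a sparse graph by a flat weighted model is familiar from sparse regularity (Conlon, Fox, and Zhao 2015). Signed subgraph counts were used for testing by Bubeck et al. (2016) and Brennan, Bresler, and Nagaraj (2020). Our lower bound adapts the moment-matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

## 3 Preliminaries

Fix a highest order $P\ge2$ and a set $\mathcal V$ of $n$ nodes. Throughout, $0<\rho\le1$ and $1\le d\le n\rho$. Constants $C$ depend only on $P$ unless indicated.

**Definition 3.1 (Interaction model).** Each $S\subseteq\mathcal V$ with $2\le|S|\le P+1$ interacts independently with probability $q_S$, and $\xi_S$ is its indicator. Put
$$N_B=\sum_{S\supseteq B}\xi_S,\qquad \kappa_B=\mathbb E N_B .$$
The class $\mathcal M(n,d,\rho)$ consists of all $q$ satisfying
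$$\kappa_{uv}\le\rho\quad(u\ne v),\qquad \sum_{v\ne u}\kappa_{uv}\le d\quad(u\in\mathcal V).$$
We observe only the adjacency matrix $A$, with $A_{uv}=\mathbf 1\{N_{uv}\ge1\}$ and zero diagonal.

Block models and latent space models obeying these bounds are covered by conditioning on their latent variables. Some bound on $\rho$ is needed, because every graph is a pairwise model with probabilities zero and one.

The hidden simplicial complex consists of the nodes and all nonempty subsets of interacting groups. If $\mathcal H_p$ is its node-to-$p$-simplex incidence matrix, its *FP matrix* of order $p$ is
$$W_p=\mathcal H_p\mathcal H_p^\top=\sum_{|T|=p+1}\mathbf 1\{N_T\ge1\}\,\mathbf 1_T\mathbf 1_T^\top .$$
Write $\mathcal N(W)=\Delta^{-1/2}W\Delta^{-1/2}$, where $\Delta=\operatorname{diag}(W\mathbf 1)$. The FP adjacency matrix and Laplacian of Huang et al. are $\tilde{\mathcal A}_p=\mathcal N(W_p)$ and $\mathcal L_p=I-\tilde{\mathcal A}_p$.

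**Definition 3.2 (Strength).** The strength of order $p$ is
$$s_p=\frac{p(p+1)}{nd}\sum_{|S|=p+1}q_S .$$
It is *estimable* over a sequence of model classes if some function of $A$ approximates it with error tending to zero in probability, uniformly over the class.

Thus $s_p$ is the expected number of edges drawn by order-$p$ interactions, counted with multiplicity and divided by $nd/2$. In particular, $\sum_ps_p\le1$. Unlike the filter-weight score of Huang et al., it describes the generating process and does not depend on a learning task.

We use the matrix norms
$$\|R\|_\square=\max_{x,y\in\{\pm1\}^n}x^\top Ry,\qquad \|R\|_*=\sup_{\|\alpha_u\|,\|\beta_v\|\le1}\sum_{u,v}R_{uv}\langle\alpha_u,\beta_v\rangle ,$$
where the vectors lie in a Euclidean space. The second norm is computable by semidefinite programming. Grothendieck's inequality gives $\|R\|_\square\le\|R\|_*\le2\|R\|_\square$ (see Alon and Naor 2006). For symmetric $R$, let $R[T]=\prod_{e\subseteq T}R_e$, the product being over pairs.

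## 4 Methodology

We first correct the clique lifting and then apply the result to HiGCN.

### 4.1 Debiased Flower-Petals Model

The correction uses the flattest weighted graph consistent with the data. Consider the symmetric matrices $M$ with zero diagonal, entries in $[0,1]$, row sums at most $d$, and
$$\|A-M\|_*\le6(P+1)^2n\sqrt d .\tag{1}$$
Choose one whose largest entry is smallest, and take $M=0$ if there is none. The graph determines $W_1$, so put $\widehat W_1=W_1$. For $p\ge2$, define
$$\widehat W_p=\sum_{|T|=p+1}\big(A[T]-M[T]\big)\,\mathbf 1_T\mathbf 1_T^\top .$$
The first term is ordinary clique lifting, and the second removes the cliques predicted by $M$. The strengths are estimated by
$$\hat s_p=\frac{p(p+1)}{nd}\sum_{k=p+1}^{P+1}(-1)^{k-p-1}\binom{k}{p+1}\frac{\mathbf 1^\top\widehat W_{k-1}\mathbf 1}{k^2}.$$

**Theorem 4.1.** *Suppose $d\rho^2\le1$, and put $\varepsilon=\sqrt{\rho+d\rho^2}$. For every $q\in\mathcal M(n,d,\rho)$ and $1\le p\le P$,*
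$$\frac{\mathbb E\|\widehat W_p-W_p\|_\square}{nd}\le C\varepsilon,\qquad \mathbb E|\hat s_p-s_p|\le C\varepsilon .$$

The proof is in Appendix A. To see the scale, note that an edge can lie in about $d\rho$ chance triangles. This is the normalized error of plain lifting on $G(n,\rho)$. The graph determines $\mathbb EA$ to relative accuracy $d^{-1/2}$ in $\|\cdot\|_*$, although it need not determine any entry. That accuracy reduces the error to $d\rho\cdot d^{-1/2}=\rho\sqrt d$.

### 4.2 Convolution on the Hidden Complex

Fix $\beta\in(0,1)$. Let $W_p'$ minimize $\|W_p'-\widehat W_p\|_*$ among nonnegative symmetric matrices with row sums in $[\beta d,d/\beta]$, and put $\widehat{\mathcal A}_p=\mathcal N(W_p')$.

**Corollary 4.2.** *Whenever the row sums of $W_p$ lie in $[\beta d,d/\beta]$, every polynomial filter $g(z)=\sum_k\gamma_kz^k$ and every signal $X\in[-1,1]^n$ satisfy*
$$\frac1n\big\|g(\widehat{\mathcal A}_p)X-g(\tilde{\mathcal A}_p)X\big\|_1\le C_\beta\Big(\sum_kk|\gamma_k|\Big)\frac{\|\widehat W_p-W_p\|_\square}{nd}.$$

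Hence, when $d\rho^2\to0$, a fixed HiGCN on such petals can be evaluated with vanishing average error without observing any simplex. The features may depend on the hidden complex.

**Adaptivity.** The estimators use $d$ and $P$, but not $\rho$.

**Computational complexity.** Computing all $\widehat W_p$ takes one semidefinite program and $O(n^{P+1})$ further operations. Approximating the objective within $1/n$, and the bound (1) within a factor of two, changes only the constants.

## 5 Limits of Quantification

### 5.1 Arbitrary Probabilities

For a prior $\pi$ on $\mathcal M(n,d,\rho)$, let $\mathbb P_\pi$ be the law of $A$ when $q$ is drawn from $\pi$.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that the following holds for all large $n$. Suppose $d\ge C_\eta\log^2n$ and*
$$0<\tau\le\min\Big\{1-\eta,\ \frac{c_\eta\,\rho\sqrt d}{\log^2n}\Big\}.$$
*Then there are priors $\pi_0,\pi_1$ on $\mathcal M(n,d,\rho)$ such that:*

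1. *under $\pi_0$, only pairs interact;*
2. *under $\pi_1$, only pairs and triples interact, and $s_2=\tau$;*
3. *$d_{\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le1/n$.*

When $d\rho^2\gg\log^4n$, we may take $\tau=0.99$. Then no test can reliably decide even whether higher-order interactions exist, whatever its running time. Nor can $W_2$ be recovered: it vanishes under $\pi_0$, while $\mathbf 1^\top W_2\mathbf 1$ concentrates around $\frac32\tau nd$ under $\pi_1$.

The theorem also shows that our error rate is nearly optimal. Any estimator of $s_2$ has mean error at least $\tau(1-1/n)/2$ under one of the priors. For $d\ge C\log^2n$ and $d\rho^2\le1\le d\rho$, it follows that
$$\frac{c\,\rho\sqrt d}{\log^2n}\ \le\ \inf_{\hat s}\ \sup_{q\in\mathcal M(n,d,\rho)}\mathbb E|\hat s-s_2|\ \le\ C\rho\sqrt d .$$

The construction, given in Appendix B, perturbs the pair probabilities by many weak rank-one patterns. Their third moments compensate for the triangles, and their higher moments agree under the two priors up to logarithmic order.

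### 5.2 Homogeneous Probabilities

Call $q$ *homogeneous* if $q_S$ depends only on $|S|$. There are now just $P$ parameters, yet a barrier remains.

**Theorem 5.2.** *Let $d=n\rho$ and $\rho\to0$, and put $\Gamma_j=n^{j-4}\rho^{\binom j2-2}$. Over the homogeneous models in $\mathcal M(n,d,\rho)$, the strength $s_p$ is estimable if and only if*
$$\Gamma_j\to0\quad\text{for every } j\in\{p+1,\dots,P+1\}.$$
*In particular, for $P\ge6$, all strengths are estimable if and only if $d=o(n^{16/19})$.*

The condition on $\Gamma_j$ governs the expected number of $j$-node faces, and it is not monotone in $j$. As the degree grows, the count of seven-node faces is lost first, while the counts of smaller and larger faces remain visible. See Appendix C for the proof.

## 6 Conclusion

One graph reveals the FP matrices and strengths of all orders when $d\rho^2\to0$. When $d\rho^2\gg\log^4n$, it need not reveal whether group interactions occur at all, so claims about them require further assumptions or data. The logarithmic window between these regimes remains open. So do the case of growing $P$ and the separate threshold for each order $p\ge3$ under arbitrary probabilities.

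# Appendix

We use the inequality of Freedman (1975). If $X$ is the endpoint of a martingale starting at zero, with increments bounded by $J$ and predictable variance at most $V$, then
$$\mathbb P(X\ge t)\le\exp\Big(-\frac{t^2}{2V+2Jt/3}\Big).\tag{2}$$
The same Bernstein bound holds for a centered linear combination of independent Poisson variables, with coefficients bounded by $J$ and variance at most $V$.

## A Analysis of the debiased flower-petals model

Assume $d\rho^2\le1$. Fix $3\le k\le P+1$ and put $\ell=\binom k2$. The letter $T$ denotes a $k$-set, and $e,f$ denote pairs. Let $Q=\mathbb EA$, so $Q_e\le\kappa_e$. Define
$$\Phi(c_T)=\sum_Tc_T\mathbf 1_T\mathbf 1_T^\top,\qquad\text{so that}\qquad\|\Phi(c_T)\|_\square\le k^2\sum_T|c_T| .$$
We will repeatedly use
$$g_k:=\prod_{i=1}^{k-2}(d\rho^i)=\rho^{\binom{k-2}2}(d\rho)^{k-2}\le d\rho .$$
Also $\sum_Sq_S\le nd/2$. Since a group has boundedly many subsets, every set $D$ and every $j\ge2$ satisfy
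$$\sum_{B\supseteq D,\ |B|=j}\kappa_B\le\begin{cases}Cnd,&|D|=0,\\ Cd,&|D|=1,\\ C\rho,&|D|\ge2.\end{cases}\tag{3}$$

### A.1 The flat model predicts chance cliques

**Lemma A.1.** $\mathbb E\|\Phi(M[T]-Q[T])\|_\square\le Cnd\varepsilon$.

*Proof.* Put $K=P+1$ and fix sign vectors $x,y$. Changing one $\xi_S$ changes $x^\top Ay$ by at most $K^2$. Its Doob martingale therefore has increments at most $K^2$ and predictable variance at most $K^4nd/2$. By (2),
$$\mathbb P\big(x^\top(A-Q)y>3K^2n\sqrt d\big)\le e^{-3n}.$$
A union bound and Grothendieck's inequality show that $Q$ satisfies (1) with probability at least $1-e^{-n}$. The complementary event contributes at most $k^2n^ke^{-n}\le Cnd\varepsilon$ to the expectation.

When $Q$ is feasible, $M$ has entries at most $\rho$, and $\|M-Q\|_*\le Cn\sqrt d$. Write $x^\top\Phi(M[T]-Q[T])y$ as a sum over ordered $k$-tuples. Repeated nodes contribute zero. Replace $M$ by $Q$ one pair at a time. After relabeling, this gives boundedly many sums of the form
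$$\sum_{z_1,\dots,z_k}(M-Q)_{z_1z_2}\prod_ih_i(z_i)\prod_{\substack{i<j\\(i,j)\ne(1,2)}}R^{ij}_{z_iz_j},$$
where $|h_i|\le1$ and $R^{ij}\in\{M,Q\}$. For $z=(z_3,\dots,z_k)$, put $w(z)=\prod_{3\le i<j}R^{ij}_{z_iz_j}$ and
$$\alpha_u(z)=h_1(u)\sqrt{w(z)}\prod_{i\ge3}h_i(z_i)R^{1i}_{uz_i},\qquad \beta_v(z)=h_2(v)\sqrt{w(z)}\prod_{i\ge3}R^{2i}_{vz_i}.$$
The sum equals $\sum_{u,v}(M-Q)_{uv}\langle\alpha_u,\beta_v\rangle$. Every row of $M$ or $Q$ has squared norm at most $d\rho$, so $\|\alpha_u\|^2,\|\beta_v\|^2\le g_k$. The sum is thus at most $g_k\|M-Q\|_*\le Cnd\cdot\rho\sqrt d$. ∎

### A.2 Cliques of mixed origin

For $B\subseteq U$ with $|B|\ge2$, let
$$N_B^U=\sum_{S:\,S\cap U=B}\xi_S .$$
For fixed $U$, these variables are independent, with means at most $\kappa_B$.

A *mixed cover* of $T$ is a family of at least two subsets of $T$, called blocks, that covers every pair in $T$. Each block must have size at least two, and some block must have size at least three. Let $\mu_T$ be the sum of $\prod_{B\in\mathcal B}\kappa_B$ over all mixed covers $\mathcal B$.

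**Lemma A.2.** $\sum_T\mu_T\le Cnd\varepsilon^2$.

*Proof.* Fix a mixed cover of $\{1,\dots,k\}$, and sum its weight over all injective placements of the labels in $\mathcal V$. Process the blocks in some order, placing the new labels of each. By (3), a block costs $Cnd$, $Cd$ or $C\rho$ according as it has zero, one, or at least two labels already placed. The total is at most the product of these costs.

Start with a block of size at least three. If an unused block has two placed labels, take it at cost $C\rho$. Otherwise, if blocks remain, choose an unplaced label $x$ and three placed labels. Choose a block covering each of their three pairs with $x$. These blocks are unused, and they are distinct because each has only one placed label. Taking them in turn costs $Cd\cdot C\rho\cdot C\rho$.

There is at least one step after the first block, and each step costs at most $C\varepsilon^2\le2C$. There are boundedly many steps and covers. ∎

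Put $I_T=\mathbf 1\{N_T\ge1\}$ and $Y_T=\prod_{e\subseteq T}N_e^T$.

**Lemma A.3.**
$$\sum_T\mathbb E\big|A[T]-I_T-Y_T\big|+\sum_T\big|\mathbb EY_T-Q[T]\big|\le Cnd\varepsilon^2 .$$

*Proof.* Let $Z_T=\mathbf 1\{Y_T\ge1\}$. Both $I_T$ and $Z_T$ are at most $A[T]$. If $A[T]\ne I_T+Z_T$, then either $I_T=Z_T=1$, or $A[T]=1$ and $I_T=Z_T=0$. In both cases the sets $B$ with $N_B^T\ge1$ form a mixed cover. Hence $\mathbb E|A[T]-I_T-Z_T|\le\mu_T$.

Let $p_e=\mathbb P(N_e^T\ge1)$. Both $\mathbb EY_T$ and $Q[T]$ lie between $\mathbb EZ_T=\prod_ep_e$ and $\prod_e\kappa_e$. Since $Y_T\ge Z_T$, it remains to bound the length of this interval. From $1-e^{-x}\ge x-x^2/2$,
$$\kappa_e-p_e\le\rho\kappa_e+\sum_{v\in T\setminus e}\kappa_{e\cup\{v\}} .$$
The triple $e\cup\{v\}$ and the pairs other than $e$ form a mixed cover. Therefore
$$\prod_e\kappa_e-\prod_ep_e\le\ell\rho\prod_e\kappa_e+C\mu_T .$$
Finally, $\sum_T\prod_e\kappa_e\le nd\,g_k\le nd\cdot d\rho$. Apply Lemma A.2. ∎

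### A.3 Fluctuations of chance cliques

**Lemma A.4.** $\mathbb E\|\Phi(Y_T-\mathbb EY_T)\|_\square\le Cnd\varepsilon$.

*Proof.* For each of the $4^n$ sign pairs $a=(x,y)$, let $F_a=x^\top\Phi(Y_T)y$. This is a homogeneous multilinear polynomial of degree $\ell$ in $\xi$. Its coefficients are bounded in absolute value by those of $F=k^2\sum_TY_T$. We claim that
$$\mathbb E\max_a|F_a-\mathbb EF_a|\le C\sqrt n\Big(\sum_Sq_S\,\mathbb E(\partial_SF)^2\Big)^{1/2}.\tag{4}$$

Color the variables independently and uniformly with $\ell$ colors. Let $F_a'$ retain the monomials that use all colors. Averaging $F_a'$ over colorings gives $(\ell!/\ell^\ell)F_a$, so it suffices to treat a fixed coloring. If $\mathbb E_j$ averages the variables of color $j$, then
$$F_a'-\mathbb EF_a'=\sum_{j=1}^{\ell}\mathbb E_{j+1}\cdots\mathbb E_\ell\sum_{S\text{ of color }j}(\xi_S-q_S)\,\partial_SF_a' .$$
Jensen's inequality removes the outer averages. The derivatives in the $j$-th sum do not involve color $j$, and $|\partial_SF_a'|\le\partial_SF$. Condition on the other colors and symmetrize. The maximal inequality for $4^n$ Rademacher sums bounds the expected maximum by $C\sqrt n\,\mathbb E(\sum_S\xi_S(\partial_SF)^2)^{1/2}$. Since $\partial_SF$ is independent of $\xi_S$, this proves (4).

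Next,
$$\partial_SF\le k^2\sum_{e\subseteq S}X_e,\qquad X_e=\sum_{T\supseteq e}\ \prod_{f\subseteq T,\,f\ne e}N_f^T .$$
Adding the nodes of $T\setminus e$ one at a time gives $\mathbb EX_e\le g_k\le d\rho$.

Condition on one monomial of $X_e$ being equal to one. Let $U\supseteq e$ be the union of its $\ell-1$ groups, so $|U|\le C$. For each $T$, the factors $N_f^T$ remain independent. Their means are at most $\ell$ if $f\subseteq U$, and at most $\kappa_f$ otherwise. There are boundedly many choices of $T\cap U$. The $i$-th node of $T\setminus U$ is joined to both ends of $e$ and to the earlier such nodes, so it costs at most $d\rho^i$. The conditional mean of $X_e$ is therefore at most $C(1+d\rho)$.

It follows that $\mathbb EX_e^2\le Cd\rho(1+d\rho)$. The right side of (4) is at most $C\sqrt n\sqrt{nd\cdot d\rho(1+d\rho)}=Cnd\varepsilon$. ∎

### A.4 Proofs of the recovery results

**Proof of Theorem 4.1.** For $k=p+1\ge3$, write
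$$\widehat W_p-W_p=\Phi(A[T]-I_T-Y_T)+\Phi(Y_T-\mathbb EY_T)+\Phi(\mathbb EY_T-Q[T])+\Phi(Q[T]-M[T]).$$
Lemmas A.1, A.3 and A.4 give the matrix bound.

For the strengths, let $J_j=\sum_{|S|=j}\xi_S$. Since $\sum_{|T|=k}N_T=\sum_j\binom jkJ_j$, binomial inversion gives
$$J_{p+1}=\sum_{k=p+1}^{P+1}(-1)^{k-p-1}\binom k{p+1}\sum_{|T|=k}N_T .\tag{5}$$
For every $k\ge2$, we have $\mathbf 1^\top W_{k-1}\mathbf 1=k^2\sum_TI_T$ and
$$\sum_T\mathbb E(N_T-I_T)\le\sum_T\kappa_T^2\le C\rho nd .$$
Moreover, $J_{p+1}$ has standard deviation at most $\sqrt{nd}\le nd\sqrt\rho$. Substituting into (5) proves the second bound. ∎

**Proof of Corollary 4.2.** Drop the index $p$. Since $W$ is feasible,
$$\delta:=\|W'-W\|_\square\le2\|\widehat W-W\|_*\le4\|\widehat W-W\|_\square .$$
The row sums satisfy $\sum_v|\Delta_v'-\Delta_v|\le\delta$, so $\sum_v|(\Delta_v')^{-1/2}-\Delta_v^{-1/2}|\le C_\beta\delta d^{-3/2}$. Changing the three factors of $\mathcal N(W)$ one at a time gives $\|\widehat{\mathcal A}-\tilde{\mathcal A}\|_\square\le C_\beta\delta/d$.

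Every power $\tilde{\mathcal A}^j=\Delta^{1/2}(\Delta^{-1}W)^j\Delta^{-1/2}$ is symmetric and has $\ell_\infty$ operator norm at most $1/\beta$. The same holds for $\widehat{\mathcal A}$. Telescoping gives $\|\widehat{\mathcal A}^k-\tilde{\mathcal A}^k\|_\square\le C_\beta k\delta/d$. Sum over $k$ and use $\|RX\|_1\le\|R\|_\square$. ∎

## B Construction of a pairwise null model

### B.1 An interpolation bound

Let $E$ be a finite set of pairs. A *move* is a vector $u\in[-1,\infty)^E$. Fix $y_0\in[0,1]$. For a finite multiset $\Pi$ of moves, set
$$r_e(\Pi)=1-y_0\prod_{u\in\Pi}(1+u_e).$$
Let $f(\Pi)$ be the law of a graph with independent edges of probabilities $\max\{r_e(\Pi),0\}$. The *clique move* of $S$ equals $-1$ on the pairs in $S$ and zero elsewhere. It adds the clique on $S$.

Let $\Lambda_0,\Lambda_1$ be finitely supported measures on moves, with combined mass $\bar\Lambda$. Let $\Pi_t$ be a Poisson process of intensity $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$, and put $\mathcal P_t=\mathbb Ef(\Pi_t)$. Call $\Pi$ *$b$-safe* if $r_e(\Pi)\ge b$ and $r_e(\Pi+u)\ge0$ for all $e$ and all $u$ in either support. For nonempty $H\subseteq E$, define
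$$c(H)=\int\prod_{e\in H}u_e\;d(\Lambda_1-\Lambda_0)(u).$$

**Lemma B.1.** *If $b>0$ and every $\Pi_t$ is $b$-safe with probability at least $1-\delta$, then*
$$d_{\rm TV}(\mathcal P_0,\mathcal P_1)\le\frac12\Big(\sum_{H\ne\emptyset}c(H)^2b^{-|H|}\Big)^{1/2}+\delta\bar\Lambda .$$

*Proof.* Differentiating the Poisson probabilities gives
$$\frac{d\mathcal P_t}{dt}=\mathbb E\int\big(f(\Pi_t+u)-f(\Pi_t)\big)\,d(\Lambda_1-\Lambda_0)(u).$$
The inner integral always has $\ell_1$ norm at most $2\bar\Lambda$.

For safe $\Pi$, the density of $f(\Pi+u)$ with respect to $f(\Pi)$ is $\prod_e(1+u_e\chi_e)$, where $\chi_e=1-A_e/r_e(\Pi)$. Under $f(\Pi)$, the $\chi_e$ are independent and centered, with variance at most $1/b$. The inner integral thus has density $\sum_{H\ne\emptyset}c(H)\prod_{e\in H}\chi_e$, a sum of orthogonal terms. Bound its $L^1$ norm by its $L^2$ norm and integrate over $t$. ∎

### B.2 Proof of Theorem 5.1

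**Parameters.** Partition $\mathcal V$ into parts with sizes in $[m_0,2m_0)$, where $m_0=\lceil d/\rho\rceil$. All interactions will lie within parts, and different parts will be independent. In a part of size $m$, put
$$\sigma=\frac dm\in[\rho/4,\rho],\qquad b=\frac{\eta\sigma}{10},\qquad\theta=\frac12\sqrt{\frac bm},\qquad a=n^{-4},\qquad L=\lceil15\log_2n\rceil .$$
Set $y_0=e^{-4b}$, and define $\lambda$ by
$$1-e^{-\lambda}=\frac{\tau d}{(m-1)(m-2)} .$$
Since $m\ge d\ge C_\eta\log^2n$, for large $n$ we have
$$\lambda\le\frac{2\tau\sigma}m,\qquad\lambda(m-2)\le\Big(1-\frac\eta2\Big)\sigma,\qquad b\ge\frac1n,\qquad\theta\ge\frac1{2n}.\tag{6}$$

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $g$ of degree at most $L$ satisfies
$$g'(0)=\sum_{i=1}^{2L}\omega_i\,g(t_i),\qquad t_i=\frac{(2i-1)\pi}{2L},\qquad\omega_i=\frac{(-1)^{i+1}}{4L\sin^2(t_i/2)},$$
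and that $\sum_i|\omega_i|=L$. Put $z_i=\sin t_i$, so $1/L\le|z_i|\le1$. Taking $g=\sin^k$ gives
$$\sum_i\omega_iz_i^k=\mathbf 1\{k=1\}\qquad(1\le k\le L).\tag{7}$$

**Moves.** We use four kinds.

- *Triangles.* The clique move of each triple has mass $\lambda$ in $\Lambda_1$.
- *Drifts.* For each pair $e$, the move $-a\mathbf 1_e$ has mass $\lambda(m-2)/a$ in $\Lambda_0$.
- *Stars.* For each node, take $+a$ or $-a$ times the indicator of its incident pairs. Each of these two moves has mass $\lambda/(2a^2)$ in $\Lambda_0$.
- *Spikes.* For each $i$ and each $x\in\{\pm1\}^m$, give the move $u_{vw}=\theta z_ix_vx_w$ the signed mass $2^{-m}\lambda\omega_i/(\theta^3z_i^2)$. Positive masses go to $\Lambda_1$, and absolute values of negative masses go to $\Lambda_0$.

By (6), $\bar\Lambda\le n^{10}$.

**Cancellation.** Triangle moves contribute $-\lambda(m-2)$ to $c(H)$ when $H$ is an edge, $\lambda$ when it is a two-edge path, and $-\lambda$ when it is a triangle. They contribute nothing otherwise. Drifts cancel the first contribution, and stars cancel the second.

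Averaging over $x$ shows that spikes contribute only when all degrees in $H$ are even. Such an $H$ has $k\ge3$ edges and receives
$$\lambda\theta^{k-3}\sum_i\omega_iz_i^{k-2}.$$
By (7), this cancels the triangle term and vanishes for $4\le k\le L$.

Two kinds of terms remain. Stars with an even number $k\ge4$ of edges have $|c(H)|=\lambda a^{k-2}$. Their contribution to $\sum_Hc(H)^2b^{-|H|}$ is at most
$$\sum_{k\ge4}n^{k+1}a^{2k-4}n^k\le2n^{-7}.$$
Even graphs with $k>L$ edges have $|c(H)|\le\lambda L\theta^{k-3}$. Every even graph is an edge-disjoint union of cycles, so
$$\sum_{H\text{ even}}(2m)^{-|H|}\le\exp\Big(\sum_{k\ge3}m^k(2m)^{-k}\Big)\le2 .$$
Since $\theta^2/b=1/(4m)$, these graphs contribute at most $2^{1-L}\lambda^2L^2\theta^{-6}\le n^{-7}$. Altogether,
$$\sum_{H\ne\emptyset}c(H)^2b^{-|H|}\le3n^{-7}.\tag{8}$$

**Safety.** Let $\psi_e=4b-\sum_u\log(1+u_e)$, summing over the moves of $\Pi_t$ other than triangles. These moves satisfy $|u_e|\le\theta\le1/2$. Integrating over them gives
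$$\int u_e\,d\Lambda_t=-(1-t)\lambda(m-2),\qquad\int u_e^2\,d\Lambda_t\le3\lambda+\frac{\lambda L}\theta\le\frac{2\lambda L}\theta=:V .$$
For $|u|\le1/2$, we have $|\log(1+u)-u|\le u^2$ and $|\log(1+u)|\le2|u|$. Thus $\psi_e$ has mean within $V$ of $4b+(1-t)\lambda(m-2)$, variance at most $4V$, and jumps at most $2\theta$. Since $mb=\eta d/10$,
$$\frac V{b^2}=O_\eta\Big(\frac{\tau\log n}{\rho\sqrt d}\Big),\qquad\frac\theta b=O_\eta(d^{-1/2}).$$
Choose $c_\eta$ small and $C_\eta$ large, so that both ratios are at most a sufficiently small multiple of $1/\log n$. By (2) and a union bound, the event
$$|\psi_e-4b-(1-t)\lambda(m-2)|\le b\quad\text{for all }e\tag{9}$$
has probability at least $1-n^{-18}$. On this event $r_e\ge1-e^{-3b}\ge b$, and one more move lowers $\psi_e$ by at most $\theta\le b$. Hence $\Pi_t$ is $b$-safe. Lemma B.1 and (8) give $d_{\rm TV}(\mathcal P_0,\mathcal P_1)\le n^{-3}$ in each part.

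**The priors.** For $t\in\{0,1\}$, condition on (9) in every part. This event does not involve triangle moves. Given the other moves, the graph follows Definition 3.1 with $q_e=1-e^{-\psi_e}$ for pairs and $q_T=1-e^{-t\lambda}$ for triples within a part. Let $\pi_t$ be the law of this $q$.

By (6) and (9),
$$\kappa_e\le\psi_e+t\lambda(m-2)\le5b+\lambda(m-2)\le\sigma .$$
Since $\sigma\le\rho$ and $m\sigma=d$, we have $q\in\mathcal M(n,d,\rho)$. For $t=0$, only pairs interact. For $t=1$, a part contributes $6\binom m3(1-e^{-\lambda})=\tau md$ to $nd\,s_2$, so $s_2=\tau$.

Summing over the parts and accounting for the conditioning gives $d_{\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le n(n^{-3}+2n^{-18})\le1/n$. ∎

## C Analysis of homogeneous models

Assume the setting of Theorem 5.2. Write $\kappa_{(j)}$ for the common value of $\kappa_T$ on $j$-sets, and put $\ell=\binom j2$. By (3) and symmetry, $\kappa_{(j)}\le C\rho n^{2-j}$.

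**Lemma C.1.** *If $p+1\le j\le P+1$ and $\Gamma_j\not\to0$, then $s_p$ is not estimable.*

*Proof.* Pass to a subsequence on which $\Gamma_j\ge\gamma>0$. Take $y_0=1-\rho/2$ and a constant $0<\alpha\le1/12$. For $2\le k\le j$, give the clique move of each $k$-set the $\Lambda_t$-mass
$$\tfrac1{12}\rho n^{2-k}+t\,\alpha\rho n^{2-j}(-1)^{j-k}\binom{n-k}{j-k}.$$
These masses lie in $[0,\rho n^{2-k}/6]$. Hence $\mathcal P_0$ and $\mathcal P_1$ come from homogeneous models with $\kappa_{(2)}\le\rho/2+e\rho/6\le\rho$. Their strengths $s_p$ differ in absolute value by
$$\frac{\alpha}{(p-1)!\,(j-p-1)!}+o(1).$$

If $H$ spans exactly $v$ nodes, then
$$|c(H)|=\alpha\rho n^{2-j}\Big|\sum_{k=v}^j(-1)^{j-k}\binom{n-v}{k-v}\binom{n-k}{j-k}\Big|=\alpha\rho n^{2-j}\,\mathbf 1\{v=j\}.$$
Every multiset of moves is $(\rho/2)$-safe, and
$$\sum_Hc(H)^2(2/\rho)^{|H|}\le\alpha^2\rho^2n^{4-2j}\cdot n^j2^\ell(2/\rho)^\ell=\frac{4^\ell\alpha^2}{\Gamma_j}.$$
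For small constant $\alpha$, Lemma B.1 gives $d_{\rm TV}(\mathcal P_0,\mathcal P_1)\le1/2$. No estimator is consistent under both models. ∎

**Lemma C.2.** *If $3\le j\le P+1$, $\rho\ge n^{-1/2}$ and $\Gamma_j\to0$, then $\binom nj\kappa_{(j)}$ can be estimated with error $o(n^2\rho)$ in probability, uniformly over homogeneous models.*

*Proof.* Let $Q$ now denote the common edge probability and $\hat Q$ the observed edge density. The edge count has variance $O(n^2\rho)$ by the martingale bound in Lemma A.1. Hence $|\hat Q-Q|\le1/n$ with probability $1-O(\rho)$. Our estimator is $\Psi(\hat Q)$, where
$$\Psi(z)=\sum_{|T|=j}\Psi_T,\qquad\Psi_T=\prod_{e\subseteq T}(A_e-z).$$
The supremum norm of a polynomial of degree at most $\ell$ on an interval is at most a constant times its largest absolute value at $\ell+1$ equally spaced points. It therefore suffices to treat deterministic $z$ with $|z-Q|\le1/n$. We will prove
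$$\mathbb E\Psi_T=\kappa_{(j)}+o(\rho n^{2-j}),\qquad\mathbb E\Psi_T\Psi_{T'}=\mathbf 1\{i=0\}\kappa_{(j)}^2+o(\rho^2n^{4-v}),\tag{10}$$
where $i=|T\cap T'|$ and $v=2j-i$. There are $O(n^v)$ such pairs, so Chebyshev's inequality then proves the lemma.

**Expansion.** Let $U$ be $T$ or $T\cup T'$, as appropriate. Condition on the family $\mathcal B$ of blocks $B\subseteq U$ with $|B|\ge3$ and $N_B^U\ge1$. Covered pairs are edges. Uncovered pairs are independent, with edge probability $Q-O(\rho/n)$. The contribution of a given $\mathcal B$ to the moment is therefore bounded by $C$ times a product of costs, one for each of the following *pieces*:

- a block $B$ costs $\rho n^{2-|B|}$;
- an uncovered pair occurring once in the product costs $1/n$;
- an uncovered pair occurring twice costs $\rho$.

We bound these products by assigning weights to pairs. The weight of a piece is the total weight of its pairs. Put $w=(j-2)/\ell$. Since $(k-2)/\binom k2$ is nonincreasing for integers $k\ge3$,
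$$w\le\tfrac13,\qquad w\binom k2\le k-2\quad(3\le k\le j).$$

**The mean.** Give each pair in $T$ weight $w$. Every piece costs at most $\rho n^{-\text{weight}}$, so terms with two or more pieces are $O(\rho^2n^{2-j})$. The remaining term, $\mathcal B=\{T\}$, equals $(1+o(1))\kappa_{(j)}$.

**Overlap $i\le1$.** Give weight $w$ to each pair inside $T$ or $T'$, for a total of $2j-4$. Put $h(k)=k-1-w\binom k2$, so $h(1)=0$ and $h(k)\ge2/3$ for $2\le k\le j$. Call a block *crossing* if it lies in neither set. If it meets them in $k_1$ and $k_2$ nodes, its weight is
$$k_1+k_2-2-h(k_1)-h(k_2).$$
If it avoids $T\cap T'$, this is at most $|B|-2-2/3$. Otherwise $k_1,k_2\ge2$ and $|B|=k_1+k_2-1$, so it is at most $|B|-2$. Again every piece costs at most $\rho n^{-\text{weight}}$.

For $i=1$, the moment is $O(\rho n^{3-v})$, which suffices. For $i=0$, a term with a crossing block is $O(\rho n^{-2/3}n^{4-v})$, and a term with at least three pieces is $O(\rho^3n^{4-v})$. Both are negligible. Only $\mathcal B=\{T,T'\}$ remains, and it gives $\kappa_{(j)}^2+o(\rho^2n^{4-v})$.

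**Overlap $2\le i<j$.** Join two chosen nodes of $T\cap T'$ to all of $T\triangle T'$. Join two chosen nodes of $T\triangle T'$ to the rest of $T\cap T'$. The resulting graph has $2(v-2)$ edges, each occurring once in $\Psi_T\Psi_{T'}$. It is bipartite and 2-degenerate, so any $k\ge3$ nodes span at most $2(k-2)$ edges. Give its edges weight $1/2$ and all other pairs weight zero. Every piece costs at most $\rho n^{-\text{weight}}$, so the moment is $O(\rho n^{2-v})$.

**Overlap $i=j$.** A piece on $k$ nodes now costs $\rho n^{2-k}$, including when $k=2$. Put $\zeta=\max\{\rho,(\rho n^{2-j})^{1/\ell}\}<1$. The function $\log(\rho n^{2-k})-\binom k2\log\zeta$ is convex in $k$ and nonpositive at $k=2$ and $k=j$. Each piece thus costs at most $\zeta^{\binom k2}$. The pieces cover all $\ell$ pairs, so
$$\mathbb E\Psi_T^2\le C\zeta^\ell\le C\Big(\Gamma_j+\frac1{n^2\rho}\Big)\rho^2n^{4-j}.$$
This completes the proof of (10). ∎

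**Proof of Theorem 5.2.** Lemma C.1 gives necessity. For sufficiency, use Theorem 4.1 when $\rho<n^{-1/2}$. Otherwise, Lemma C.2 estimates each required $\binom nj\kappa_{(j)}$ with $j\ge3$ to within $o(n^2\rho)$, and the edge count does so for $j=2$. Taking expectations in (5) expresses $n^2\rho\,s_p$ as a fixed linear combination of these quantities.

Finally, let $P\ge6$. The condition $\Gamma_7=n^3\rho^{19}\to0$ is equivalent to $d=o(n^{16/19})$. Under this condition, every integer $j\ge3$ satisfies
$$\Gamma_j=o\big(n^{-(j-7)(3j-20)/38}\big)=o(1),$$
because no integer lies strictly between $20/3$ and $7$. Also $\Gamma_2=1/(n^2\rho)\to0$. Hence all strengths are estimable exactly when $d=o(n^{16/19})$. ∎
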